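# Hiding Convex Concepts in Logconcave Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a Gaussian distribution on $\mathbb R^n$, a convex set whose normal subspace has dimension $k$ can be learned to error $\epsilon$ in time $\mathrm{poly}(n)$ times a function of $k$ and $\epsilon$. We show that no statistical query algorithm extends this to unknown isotropic logconcave distributions. For large $k$, small $\epsilon$ and $n\ge k^8$, the exponent of $n$ must be at least a constant times**

$$\min\big\{k,\ (k\ln^2(1/\epsilon))^{1/3}\big\},$$

**even if the labels are noiseless and the input density is at most twice the standard Gaussian density. For densities obeying this bound, we give an algorithm whose running time has the same exponent up to a constant factor. For arbitrary isotropic logconcave inputs, exponent $O(k^2)$ suffices for every $\epsilon$, counting queries and their precision but not computation. The lower bound comes from a random convex truncation under which the positive and the negative examples both have exactly Gaussian moments up to high degree.**

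***Index Terms*—High-dimensional learning; convex; logconcave; PCA; statistical queries.**

## I. Introduction

Suppose that points in $\mathbb R^n$ come from an unknown distribution $F$ and are labeled by membership in an unknown convex set $K$. Call $K$ a *$k$-dimensional convex concept* if membership depends only on the projection to a subspace of dimension at most $k$, its *normal subspace*. The goal is a hypothesis with error at most $\epsilon$ under $F$.

For Gaussian $F$, Vempala [Vem10] observed that a convex restriction lowers the variance along the normal subspace. Principal Component Analysis (PCA) of the positive examples then reduces the problem to $k$ dimensions, so the exponent of $n$ in the complexity is an absolute constant. He asked about extensions to other distributions.

Logconcave distributions are the natural next case. We show that for them the exponent of $n$ can be linear in $k$. The hard distributions are slight smooth perturbations of a Gaussian, restricted to a convex set that contains nearly all of its mass.

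### A. Results

A *statistical query* (SQ) algorithm [Kea98] asks for expectations of $[-1,1]$-valued functions of a labeled example. Each answer is correct up to a requested tolerance. The *cost* of the algorithm is the larger of the number of queries and the inverse of the smallest tolerance. Write $\gamma$ for the standard Gaussian measure and set

$$M(k,\epsilon)=\min\big\{k,\ (k\ln^2(1/\epsilon))^{1/3}\big\}.$$

**Theorem 1.1:** There are absolute constants $c,c_0,k_0>0$ such that the following holds for $k\ge k_0$, $0<\epsilon\le c_0$ and $n\ge k^8$. Suppose an SQ algorithm learns $k$-dimensional convex concepts to error $\epsilon$, with probability at least $1/2$, under every unknown isotropic logconcave distribution $F\le 2\gamma$ on $\mathbb R^n$. Then it makes at least $2^{cn^{1/4}}$ queries or uses a tolerance below $n^{-cM(k,\epsilon)}$.

The cost is thus $n^{\Omega(k^{1/3})}$ for small constant error and $n^{\Omega(k)}$ for error $2^{-k}$. For this class of distributions, the exponent is optimal in both $k$ and $\epsilon$.

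**Theorem 1.2:** For every $k$, $0<\epsilon\le1/2$ and $\Lambda\ge1$, there is an SQ algorithm that learns $k$-dimensional convex concepts to error $\epsilon$ under every unknown distribution $F\le\Lambda\gamma$. Its cost and running time are at most

$$B(k,\epsilon,\Lambda)\cdot n^{O(M(k,\epsilon/\Lambda))},$$

where $B$ does not depend on $n$. Logconcavity is not required.

Without any comparison to a Gaussian, the exponent remains polynomial in $k$.

**Theorem 1.3:** For every $k$ and $\epsilon>0$, there is an SQ algorithm of cost $B(k,\epsilon)\cdot n^{O(k^2)}$ that learns $k$-dimensional convex concepts to error $\epsilon$ under every unknown isotropic logconcave distribution. No bound on its running time is claimed.

Theorem 1.1 rests on the following example.

**Theorem 1.4:** There are absolute constants $c,c_0>0$ such that, whenever $e^{-c_0k}\le\epsilon\le c_0$, there are closed convex sets $K,L\subseteq\mathbb R^k$ and an isotropic distribution $F$ with density $e^{-\psi}1_L$ satisfying the following.

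1) $(1-\sqrt\epsilon)I\preceq\nabla^2\psi\preceq(1+\sqrt\epsilon)I$ everywhere, and $F\le(1+\sqrt\epsilon)\gamma$.
2) $F(K)=1-3\epsilon$.
3) Conditioned on either $K$ or its complement, $F$ has the same moments as $\gamma$ up to degree $cM(k,\epsilon)$.

## II. Related work

Klivans, O'Donnell and Servedio [KOS08] learn convex sets from Gaussians by polynomial regression, and [Vem10] precedes this with PCA. A gap in the quantitative analysis of [Vem10] was pointed out in [KSV24]. Guarantees with a fixed polynomial in $n$ are proved there and in [CKK+24], with a larger dependence on $k$ and $\epsilon$. Our proofs use none of these guarantees.

For logconcave inputs, the closest work is by Diakonikolas, Kane and Ma [DKM26]. They learn low-dimensional concepts, with label noise, by recursively partitioning space. Their exponent of $n$ is governed by the degree of sandwiching polynomials for the concept class. Theorem 1.3 also uses recursive partitioning. Its new ingredient is a polynomial of degree $O(k^2)$ that distinguishes the two labels without approximating the concept.

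Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [HSSV22] prove nearly optimal SQ lower bounds for low-dimensional convex concepts under Gaussians, but with adversarial labels. Diakonikolas, Iakovidis, Kane and Ma [DIKM26] study learning from positive examples with a Gaussian reference distribution. They give algorithms for low-dimensional convex sets and tight bounds for intersections of halfspaces. Theorem 1.1 applies even when the learner sees both labels and every label is correct.

We borrow several techniques. Random intersections of halfspaces follow Nazarov [Naz03]. The passage from matching moments to SQ hardness is from [FGRVX17], [DKS17], [DKPZ21], and the last of these also obtains matching moments by duality. Bounding distances between sets by a spectral argument is due to Chung, Grigor'yan and Yau [CGY96]. Our algorithm follows higher-order PCA [VX11] and iterative subspace approximation [DIKZ25]; what is new is the number of moments it needs.

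## III. Construction and algorithm

The example uses two random convex sets built from the same constraints. One is the concept and the other is the support of the distribution.

> **Hidden-Concept**
>
> Input: $k,\epsilon$. Set $r=\big(\sqrt k\ln(1/\epsilon)/32\big)^{1/3}$ and $b=\sqrt k-r$.
>
> 1) (*Sample*) Draw a Poisson process of pairs $(g,t)\in\mathbb R^k\times[b,\infty)$ with intensity $\nu\,\gamma(dg)\,dt/t$.
>
> 2) (*Intersect*) Let
> $$K=\bigcap_{(g,t)}\{x: g\cdot x\le rt\},\qquad L=\bigcap_{(g,t)}\{x: g\cdot x+r|x|\le2rt\}.$$
>
> 3) (*Reweight*) Output $K$ and $F=(1+u)e^{w}1_L\,\gamma$.

The constant $\nu$, the radial function $w$ and the small correction $u$ are chosen in Section IV-B.

The algorithm for Theorem 1.2 has parameters $m,\tau,q$. It maintains orthonormal vectors spanning a subspace $V$. Cutting each of these coordinates into $q$ intervals of equal Gaussian measure partitions $\mathbb R^n$ into *cells*.

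Let $H_i$ be the normalized Hermite polynomial of degree $i$. For each cell $Q$, label $\pm$ and $1\le i\le m$, let $S=S_{Q,\pm,i}$ be the symmetric $i$-tensor on $V^\perp$ such that, for unit $v\in V^\perp$,

$$\langle S,v^{\otimes i}\rangle=\gamma(Q)^{-1/2}\,\mathbb E_F\big[1\{x\in Q,\ \text{label}=\pm\}\,H_i(v\cdot x)\big].$$

Put $\Delta(v)=\big(\sum_S\langle S,v^{\otimes i}\rangle^2\big)^{1/2}$.

> **Moment-Subspace**
>
> Start with $V=\{0\}$.
>
> 1) (*Estimate*) Estimate the tensors to total Frobenius error $\tau/4$. Use these estimates in Steps 2 and 3.
>
> 2) (*PCA*) Flatten each tensor along its first index and form $\Gamma=\sum_S SS^T$. Let $E$ be the span of the eigenvectors with eigenvalue at least $(\tau/m)^2$.
>
> 3) (*Extend*) Search a $\tau/(2m\sqrt\Lambda)$-net of the unit sphere of $E$ for a vector $v$ with $\Delta(v)\ge\tau$. If there is one, add it to the basis and return to Step 1.
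>
> 4) (*Label*) Give each cell its estimated majority label.

## IV. Analysis

The difficulty in hiding a convex set is radial. If it contains the origin, it occupies a smaller fraction of larger spheres, and low-degree moments detect this. A radial weight can repair the positive examples or the negative examples, but ordinarily not both.

In our construction, the part of a constraint of $L$ that is cut off by its partner in $K$ is bounded, and the measure $dt/t$ is invariant under dilation. Consequently, given $x\in L$, the probability that $x\in K$ is the same for all $|x|\ge b$. One radial weight therefore repairs both labels on average. A second moment calculation shows that a single outcome is exponentially close to this average on low-degree polynomials, and a smooth correction removes the remaining error.

### A. Preliminaries

Unless indicated otherwise, expectations, inner products and norms of functions are with respect to $\gamma$. The letters $c,C$ denote positive absolute constants. Let $\phi$ and $\Psi$ be the density and upper tail of $N(0,1)$. For $z>0$ we have $\Psi(z)\le\phi(z)/z$ and $\int_z^\infty\Psi\le\phi(z)/z^2$.

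Let $\Pi_m$ be the orthogonal projection to polynomials of degree at most $m$. A distribution $f\gamma$ has Gaussian moments up to degree $m$ exactly when $\Pi_mf=1$. The Ornstein–Uhlenbeck operator is $T_tf(x)=\mathbb E[f(y)\mid x]$, where $x,y$ are standard Gaussian vectors with correlation $e^{-t}$. It is self-adjoint and multiplies the Hermite component of degree $j$ by $e^{-jt}$.

The following three lemmas collect known facts.

**Lemma 4.1:** In $\mathbb R^k$:

(a) $\gamma\{x:\,||x|-\sqrt k|>s\}\le2e^{-cs^2}$.

(b) A polynomial of degree at most $m$ satisfies $\|P\|_4\le3^{m/2}\|P\|_2$ [O'D14].

(c) For bounded $\xi$ and $0<t\le1$, the value, gradient and Hessian of $T_t\xi$ have norm at most $C\|\xi\|_\infty/t$. (Differentiate the Gaussian kernel. Hessians are measured in operator norm.)

(d) If $K$ is convex, the points within distance $s$ of its boundary have measure at most $Ck^{1/4}s$. For $x,y$ with correlation $e^{-t}$, we have $\Pr(1_K(x)\ne1_K(y))\le Ck^{1/4}\sqrt t$ [Bal93], [KOS08].

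**Lemma 4.2:** (Davies–Gaffney inequality; see [Gri09, Ch. 12].) If $f,h\in L^2(\gamma)$ vanish outside two sets at distance $d$, then

$$|\langle f,T_th\rangle|\le e^{-d^2/(4t)}\|f\|_2\|h\|_2.$$

**Lemma 4.3:**

(a) Marginals and convex restrictions of logconcave distributions are logconcave. An isotropic logconcave real variable $Z$ has density at most $1$ and satisfies $\Pr(|Z|>t)\le e^{1-t}$ [LV07].

(b) Every sequence of isotropic logconcave densities on $\mathbb R^k$ has a subsequence converging to such a density in $L^1((1+|x|)^j\,dx)$ for all $j$ (see [CS10]).

(c) Every sequence of convex sets in $\mathbb R^k$ has a subsequence whose indicators converge almost everywhere to that of a convex set, possibly empty (Blaschke selection).

### B. Both labels can look Gaussian

Assume $e^{-c_0k}\le\epsilon\le c_0$. In this subsection, $o(\cdot)$ refers to $c_0\to0$, uniformly in $k$ and $\epsilon$. The assumption forces $k\to\infty$. The definition of $r$ gives $k^{1/6}\le r\le c_0^{1/3}\sqrt k$ and $\ln(1/\epsilon)=32r^3/\sqrt k$. Hence

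$$r=o(\sqrt k),\qquad \ln(k/\epsilon)=o(r^2).\tag{1}$$

Fix $x$ with $|x|=s>0$. For a pair $(g,t)$, put $G=g\cdot x/s$, a standard normal variable, and $a=t/s$. The pair removes $x$ from $K$ if $G>ra$, and from $L$ if $G>r(2a-1)$. It can do the former without the latter only if $a>1$. So for $s\ge b$,

$$\Pr(x\in L)=e^{-\lambda(s)},\qquad\Pr(x\in K\cap L)=e^{-\lambda(s)-\kappa},\tag{2}$$

where

$$\lambda(s)=\nu\int_{b/s}^\infty\Psi(r(2a-1))\frac{da}a,\qquad \kappa=\nu\int_1^\infty\big[\Psi(ra)-\Psi(r(2a-1))\big]\frac{da}a.$$

The number $\kappa$ does not depend on $s$. Choose $\nu$ so that $e^{-\kappa}=1-3\epsilon$.

Let $\chi:\mathbb R\to[0,1]$ be a smooth function that equals $1$ on $[-r,r]$, vanishes outside $[-2r,2r]$, and has $|\chi'|,|\chi''|\le C$. Define

$$w(x)=\chi(|x|-\sqrt k)\,\lambda(|x|)\ge0.$$

**Lemma 4.4:** We have $\nu\le C\epsilon r^3/\phi(r)$. The value, gradient and Hessian of $w$ have norm at most $C\epsilon^{3/4}$.

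*Proof:* For $1+r^{-2}\le a\le1+2r^{-2}$, the interval $[ra,r(2a-1)]$ has length at least $1/r$ and lies in $[r,r+4/r]$. Thus $\kappa\ge c\nu\phi(r)/r^3$, which gives the first claim.

Let $\theta=r^3/\sqrt k$, so that $e^{8\theta}=\epsilon^{-1/4}$. For $|s-\sqrt k|\le2r$, the number $z=r(2b/s-1)$ is at least $r(1-6r/\sqrt k)$. Hence $z\ge r/2$ and $\phi(z)\le e^{6\theta}\phi(r)$. Now

$$\lambda(s)\le\frac{C\nu}r\int_z^\infty\Psi,\qquad\lambda'(s)=\frac{\nu\Psi(z)}s,\qquad\lambda''(s)=\nu\Big(\frac{2rb\,\phi(z)}{s^3}-\frac{\Psi(z)}{s^2}\Big).$$

It follows that $|\lambda^{(j)}(s)|\le C\epsilon e^{6\theta}(r^2/\sqrt k)^j$ for $j=0,1,2$. Since $r^2/\sqrt k\le\theta\le e^\theta$, all three are at most $C\epsilon^{3/4}$. The product and chain rules give the bounds on $w$. ∎

Define

$$f_+=\frac{e^w1_{K\cap L}}{1-3\epsilon},\qquad f_-=\frac{e^w1_{L\setminus K}}{3\epsilon}.$$

These functions are never both nonzero, and their nonzero values lie in $[1,1/\epsilon]$. By (2), both have mean $1$ over the Poisson process at every point of the shell $\Omega=\{x:||x|-\sqrt k|\le r\}$.

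**Lemma 4.5:** There is an absolute constant $0<c_1\le1$ such that, for every $m$, some outcome of the process satisfies

$$\|\Pi_{2m}(f_\pm-1)\|_2\le\zeta:=C2^m\epsilon^{-1}e^{-c_1r^2}$$

for both signs.

*Proof:* For $A\in\{L,K\cap L\}$, let

$$h_A(x)=1_\Omega(x)e^{w(x)}\big(1_A(x)-\Pr(x\in A)\big).$$

On $\Omega$, each $f_\pm-1$ is a combination of these two functions with coefficients at most $1/\epsilon$ in absolute value. Its part outside $\Omega$ has norm at most $C\epsilon^{-1}e^{-cr^2}$ by Lemma 4.1(a). Moreover,

$$\|\Pi_{2m}h_A\|_2^2\le4^m\langle h_A,T_{\ln2}h_A\rangle.$$

It therefore suffices to show that the last inner product has mean at most $Ce^{-cr^2}$ over the process. This mean equals

$$\mathbb E_{x,y}\Big[1_\Omega(x)1_\Omega(y)e^{w(x)+w(y)}\operatorname{Cov}\big(1_A(x),1_A(y)\big)\Big],$$

where $x,y$ have correlation $1/2$.

Let $\lambda_{xy}$ be the intensity of the pairs that remove both $x$ and $y$ from $A$. The covariance is $\Pr(x,y\in A)(1-e^{-\lambda_{xy}})\le\lambda_{xy}$. Since $x+y\sim N(0,3I)$, we may assume $|x+y|^2\le3.1k$, at an additive cost of $Ce^{-ck}$.

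By (1), $b\ge0.99\sqrt k$, and every $x\in\Omega$ has $|x|\le1.01b$. A pair that removes such an $x$ has

$$g\cdot x>r\min\{t,2t-|x|\}\ge0.99rt.$$

So a pair that removes both points has $g\cdot(x+y)>1.98rt$. For fixed $t$, this has probability at most $\Psi(1.1rt/b)$. Therefore

$$\lambda_{xy}\le\nu\int_1^\infty\Psi(1.1ra)\,da\le C\frac{\phi(1.1r)}{\phi(r)}\le Ce^{-r^2/10}.\qquad∎$$

Fix $m=\lfloor c_1r^2/20\rfloor$ and an outcome as in Lemma 4.5. By (1), $2\le m\le k$ and

$$3^{5m}k^2\epsilon^{-15}\zeta=o(1).\tag{3}$$

The moments must match exactly, since $n$ can be arbitrarily large compared with $k$. The correction must also be smooth across the boundary of $K$, to preserve logconcavity.

**Lemma 4.6:** There is a smooth function $u$, whose value, gradient and Hessian have norm at most $\epsilon$, such that $\Pi_m\big((1+u)f_\pm\big)=1$ for both signs.

*Proof:* Let $P_+,P_-$ have degree at most $m$, with $\|P_+\|_2^2+\|P_-\|_2^2=1$. Put $h=f_+P_++f_-P_-$. Lemmas 4.1(b) and 4.5 give

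$$\|h\|_2^2\ge\mathbb E[f_+P_+^2+f_-P_-^2]\ge1-3^m\zeta\ge\tfrac12,\qquad\|h\|_4\le2\cdot3^{m/2}/\epsilon.$$

By Hölder's inequality, $\|h\|_1\ge\|h\|_2^3/\|h\|_4^2\ge2\beta$, where $\beta=c\epsilon^23^{-m}$.

Let $x,y$ have correlation $e^{-t}$, with $t\le1$. The Hermite expansion gives $\|P_\pm(x)-P_\pm(y)\|_2\le\sqrt{2mt}$. The function $e^w$ is $1$-Lipschitz, so Lemma 4.1(d), applied to $L$ and $K\cap L$, gives

$$\|f_\pm(x)-f_\pm(y)\|_2\le C\epsilon^{-1}\big(\sqrt{kt}+k^{1/8}t^{1/4}\big).$$

By Cauchy–Schwarz,

$$\|h-T_th\|_1\le\mathbb E|h(x)-h(y)|\le C\epsilon^{-1}\sqrt k\,t^{1/4}.$$

Taking $t=(c\epsilon\beta/\sqrt k)^4$ ensures $\|T_th\|_1\ge\beta$.

Now let $P_\pm$ range over all polynomials of degree at most $m$. By the last bound, the linear functional

$$T_th\mapsto\mathbb E[(1-f_+)P_+]+\mathbb E[(1-f_-)P_-]$$

is well defined on a subspace of $L^1(\gamma)$ and has norm at most $2\zeta/\beta$. By the Hahn–Banach theorem, it is represented by a function $\xi$ with $\|\xi\|_\infty\le2\zeta/\beta$.

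Set $u=T_t\xi$. Self-adjointness gives $\mathbb E[(1+u)f_\pm P_\pm]=\mathbb EP_\pm$. By Lemma 4.1(c) and (3), the value, gradient and Hessian of $u$ have norm at most

$$C\zeta/(\beta t)\le C3^{5m}k^2\epsilon^{-14}\zeta\le\epsilon.\qquad∎$$

*Proof:* (of Theorem 1.4.) The density of $F$ relative to $\gamma$ is

$$(1+u)e^w1_L=(1-3\epsilon)(1+u)f_++3\epsilon(1+u)f_-.$$

Since $m\ge2$ and $r^2=32^{-2/3}M(k,\epsilon)$, Lemma 4.6 shows that $F$ is an isotropic probability measure satisfying 2) and 3). Up to an additive constant, $\psi=|x|^2/2-w-\ln(1+u)$. Lemmas 4.4 and 4.6 give $\|\nabla^2\psi-I\|\le C\epsilon^{3/4}$ and $(1+u)e^w\le1+C\epsilon^{3/4}$, which imply 1). ∎

### C. How many moments can match

The next lemma shows that the degree in Theorem 1.4 is optimal up to a constant factor.

**Lemma 4.7:** Let $K\subseteq\mathbb R^k$ be convex, and let $0\le f_\pm\le R$. Suppose that $f_+$ vanishes outside $K$, that $f_-$ vanishes on $K$, and that $\Pi_mf_\pm=1$. Then

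$$m\le4k\qquad\text{and}\qquad m^3\le2^{12}k\ln^2(4R^2).$$

*Proof:* We may assume $m\ge4$. Let $j=\lfloor(m-1)/2\rfloor\ge m/4$. If $K\subseteq\{v\cdot x\le a\}$ for a unit vector $v$, the Hermite recurrence gives

$$0\le\mathbb E\big[f_+(x)(a-v\cdot x)\big(H_j(v\cdot x)+H_{j-1}(v\cdot x)\big)^2\big]=2a-2\sqrt j.$$

So $K$ contains the open ball of radius $\sqrt m/2$ about the origin. Hence $k=\mathbb E[f_-|x|^2]\ge m/4$.

Put $\ell=\ln(4R^2)$. If $m<4\ell$, the second claim follows from the first. Otherwise, set

$$\delta=\tfrac18\sqrt{m/k}\le\tfrac14,\qquad\sigma=\sqrt{1-\delta},\qquad h(x)=f_-(\sigma x).$$

By convexity and the ball just found, $h$ vanishes at all points whose distance from $K$ is less than

$$d=(\sigma^{-1}-1)\frac{\sqrt m}2\ge\frac m{32\sqrt k}.$$

We check that this dilation loses little mass. Let $p$ be the density of $N(0,\sigma^2I)$ relative to $\gamma$. Its Hermite components $p_i$ vanish in odd degrees. In one dimension, $\|p_{2i}\|_2^2=\binom{2i}{i}(\delta/2)^{2i}$. So in $\mathbb R^k$,

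$$\sum_i e^{2i}\|p_{2i}\|_2^2=(1-e^2\delta^2)^{-k/2}\le e^{m/2}.$$

Thus $\|p-\Pi_mp\|_2\le e^{-m/4}$, and

$$\mathbb Eh=\langle f_-,p\rangle\ge1-Re^{-m/4}\ge\tfrac12.$$

Take $t=\ell/m$. Since $\Pi_mf_+=1$,

$$\langle f_+,T_th\rangle\ge\mathbb Eh-e^{-mt}R^2\ge\tfrac14.$$

Lemma 4.2 bounds the same quantity above by $R^2e^{-d^2/(4t)}$. Hence $d^2\le4\ell^2/m$, which gives the second claim. ∎

For a general logconcave distribution, we use a weighted version of John's ellipsoid, followed by Maurey's sampling argument.

**Lemma 4.8:** Let $\mu$ have a logconcave density on $\mathbb R^k$, with closed support $A$. There is a polynomial $P$ of degree at most $400k^2+2$ such that $P\le0$ outside $A$ and $\int P\,d\mu>0$.

*Proof:* If $A=\mathbb R^k$, take $P=1$. Otherwise, by projecting along the lines contained in $A$, we may assume that it contains no line. Write the density as $e^{-\psi}$, with $\psi$ convex and lower semicontinuous, and put $\beta=400k$.

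Let $\mathbb B$ be the unit ball. Maximize $\beta\ln\det X-\psi(z)$ over ellipsoids $z+X\mathbb B\subseteq A$ with $X\succ0$. The set $A$ lies in $k$ halfspaces with independent normals, so $\|X\|=O_A(1+|z|)$. Since $\psi$ grows at least linearly, the maximum is attained. After an affine change of coordinates, it is attained at $z=0$, $X=I$.

In terms of the polar set $A^\circ$, the constraint reads

$$\max_{v\in A^\circ}(v\cdot z+|Xv|)\le1.$$

It is strictly feasible, and it is tight at $(0,I)$. There its subgradients are the averages of $(v,vv^T)$ over unit vectors $v\in A^\circ$. The optimality conditions therefore give a random unit vector $v\in A^\circ$ with

$$\mathbb E\,vv^T=I/k,\qquad\xi:=-\beta k\,\mathbb Ev\in\partial\psi(0).$$

Draw $J=\beta k/2=200k^2$ independent copies $v_j$. The expectation of

$$\Big|\xi+2\sum_jv_j\Big|^2+\Big\|2\sum_jv_jv_j^T-\beta I\Big\|_F^2$$

is at most $8J=(\beta/10)^2$. Fix an outcome satisfying this bound, and let

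$$W(x)=\prod_j(1-v_j\cdot x)^2.$$

Fix a unit vector $\theta$ and write $t_j=v_j\cdot\theta$. For almost every $s\ge1/2$ with $s\theta$ in the interior of $A$,

$$\begin{aligned}\frac d{ds}\big[\psi(s\theta)-\ln W(s\theta)\big]&\ge\Big(\xi+2\sum_jv_j\Big)\cdot\theta+2\sum_j\frac{st_j^2}{1-st_j}\\&\ge-\frac\beta{10}+\frac{9\beta}{10}\cdot\frac s{1+s}\ \ge\ \frac\beta5.\end{aligned}$$

So from $s=1/2$ until the ray leaves $A$, the radial density $s^{k-1}W(s\theta)e^{-\psi(s\theta)}$ has logarithmic derivative at most $2k-80k\le-78$. Under the probability measure proportional to $W\mu$, it follows that $|x|$ is stochastically dominated by $1/2$ plus an exponential variable of rate $78$. In particular, $|x|^2$ has mean less than $1$. Since $\mathbb B\subseteq A$, the polynomial $P=(1-|x|^2)W$ has both properties. ∎

### D. Proof of Theorems 1.1, 1.2 and 1.3

*Proof:* (of Theorem 1.1.) Replacing $\epsilon$ by $\max\{\epsilon,e^{-c_0k}\}$ makes learning easier and changes $M(k,\epsilon)$ by at most a constant factor. So we may use the example of Theorem 1.4. Let $\rho_\pm$ be its two conditional densities relative to $\gamma$. They match $m$ Gaussian moments, where $cM(k,\epsilon)\le m\le k$.

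For a $k\times n$ matrix $U$ with orthonormal rows, place the example in the row space of $U$, with an independent standard Gaussian in the orthogonal complement. This gives an admissible labeled distribution $D_U$.

Let $D_0$ be $\gamma$ with an independent label that is negative with probability $3\epsilon$. The function $h_U=dD_U/dD_0-1$ satisfies $h_U(x,\pm)=\rho_\pm(Ux)-1$. The density bound gives

$$\|h_U\|_{D_0}^2\le(1-3\epsilon)\|\rho_+\|_\infty+3\epsilon\|\rho_-\|_\infty\le4.$$

If $f$ has pure Hermite degree $j$ and coefficient tensor $S$, then $\mathbb E[f(Ux)f(U'x)]=\langle S,(UU'^T)^{\otimes j}S\rangle$. Components of different degrees are orthogonal. Therefore

$$|\langle h_U,h_{U'}\rangle_{D_0}|\le4\|UU'^T\|^{m+1}.$$

For independent uniformly random $U,U'$, each entry of $UU'^T$ exceeds $n^{-1/4}/k$ in absolute value with probability at most $2e^{-n^{1/4}/2}$. A union bound gives a family $\mathcal U$ of $\lceil e^{n^{1/4}/8}\rceil$ matrices with $\|UU'^T\|\le n^{-1/4}$ for all distinct pairs.

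Put $\tau=3n^{-m/8}$. This is less than $\epsilon$, since $m\ge c\ln(1/\epsilon)$ and $n$ is large. Say that a query *detects* $U$ if its expectations under $D_U$ and $D_0$ differ by more than $\tau$. If it detects $s$ members of $\mathcal U$ with the same sign, Cauchy–Schwarz applied to the sum over these members gives

$$s^2\tau^2\le\Big\|\sum h_U\Big\|_{D_0}^2\le4s+4s^2n^{-m/4}.$$

Hence $s\le8/\tau^2$, and each query detects at most $16/\tau^2\le2n^{k/4}$ members.

Suppose the algorithm makes at most $e^{n^{1/4}/16}$ queries, all with tolerance at least $\tau$. Fix its random bits, answer according to $D_0$, and count the error of its hypothesis as one further query. Since $k\le n^{1/8}$, fewer than a quarter of the members of $\mathcal U$ are detected.

For every other $U$, the answers are valid for $D_U$. Every hypothesis has error at least $3\epsilon$ under $D_0$, so the output has error at least $3\epsilon-\tau>\epsilon$ under $D_U$. Averaging over the random bits gives an instance on which the success probability is at most $1/4$. ∎

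*Proof:* (of Theorem 1.2.) Let $m$ be the least positive integer violating the conclusion of Lemma 4.7 for $R=4\Lambda/\epsilon$. Then $m=O(M(k,\epsilon/\Lambda))$.

For a convex set $A\subseteq\mathbb R^k$ and functions $0\le a_\pm\le\Lambda$, define their *defect* to be

$$\sum_\pm\|\Pi_ma_\pm-\mathbb Ea_\pm\|_2^2+\mathbb E[a_+1_{A^c}]+\mathbb E[a_-1_A].$$

There is a $\tau_0(k,\epsilon,\Lambda)>0$ such that defect at most $\tau_0$ implies $\min_\pm\mathbb Ea_\pm<\epsilon/4$. Otherwise, weak compactness in $L^2$ and Lemma 4.3(c) would give a triple of defect zero with both means at least $\epsilon/4$. Dividing the functions by their means would contradict Lemma 4.7. The same implication holds in lower dimensions, by adding unused coordinates.

We choose $\tau\le1$ at the end. Let $\beta=\tau/(4\sqrt\Lambda)$. Take $q$ so large that every univariate polynomial $P$ of degree at most $m$ is within $\beta\|P\|_2$, in $L^2$, of its conditional expectation on the $q$ intervals.

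Write $F=\rho\gamma$ and $\boldsymbol\rho=(\rho_+,\rho_-)=(\rho1_K,\rho1_{K^c})$. Bessel's inequality gives $\sum_S\|S\|_F^2\le\|\boldsymbol\rho\|_2^2\le\Lambda$.

*Number of rounds.* Define the energy to be $\|\mathbb E[\boldsymbol\rho\mid\text{cell}]\|_2^2\le\Lambda$. When $v$ is added, its true value satisfies $\Delta(v)\ge3\tau/4$. Let $\mathbf p$ be the componentwise projection of $\boldsymbol\rho$ to the span of the functions $1_QH_i(v\cdot x)$, $1\le i\le m$. Then $\|\mathbf p\|_2=\Delta(v)$.

Let $\mathbf p'$ be the conditional expectation of $\mathbf p$ on the new cells. It has mean zero on each old cell and norm at most $\Delta(v)$. By the choice of $q$,

$$\langle\boldsymbol\rho,\mathbf p'\rangle\ge\Delta(v)^2-\beta\sqrt\Lambda\,\Delta(v).$$

So the energy increases by at least $(\Delta(v)-\beta\sqrt\Lambda)^2\ge\tau^2/4$. At most $4\Lambda/\tau^2$ vectors are added.

*Cost.* The estimated matrix $\Gamma$ has trace at most $4\Lambda$, so $\dim E\le4\Lambda m^2/\tau^2$. Thus the numbers of cells and net points are bounded independently of $n$. Each tensor entry is the $F$-expectation of a function with second moment at most $\Lambda$. Truncating this function at height $T$ changes its mean by at most $\Lambda/T$. Hence all estimates, and the remaining linear algebra, have cost and running time $n^{O(m)}$ times a factor independent of $n$.

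*Correctness.* For $v,v'$ in the unit ball, telescoping $v^{\otimes i}-v'^{\otimes i}$ shows that the estimated quantities satisfy

$$|\Delta(v)-\Delta(v')|\le m\sqrt{(v-v')^T\Gamma(v-v')}.$$

Projecting a unit vector to $E$ therefore lowers $\Delta$ by at most $\tau$. Normalizing a nonzero projection does not lower it, and moving to the net loses at most $\tau$ more. So at termination, the true values satisfy $\Delta(v)\le4\tau$ for every unit $v\in V^\perp$.

Let $N$ be the normal subspace and $W$ its projection to $V^\perp$. Then $\dim W\le k$, and the label depends only on the components $(y,z)\in V\oplus W$ of $x$.

Draw $x\sim\gamma$, and form $x'$ by resampling $y$ within its cell. The coordinates of $y-y'$ are independent and centered, with variance at most $2\beta^2$. Thus $\mathbb E|\pi_N(x-x')|^2\le2k\beta^2$. By Markov's inequality and Lemma 4.1(d) with $s=\sqrt\beta$, the labels of $x$ and $x'$ differ with probability at most $Ck\sqrt\beta$. We can therefore fix a point $y_Q$ in each cell so that the convex slices

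$$A_Q=\{z\in W:(y_Q,z)\in K\}$$

predict the label with total Gaussian error at most $Ck\sqrt\beta$.

Put $a_{Q,\pm}(z)=\mathbb E[\rho_\pm\mid Q,z]$. The defects of the triples $(A_Q,a_{Q,+},a_{Q,-})$, averaged with weights $\gamma(Q)$, are at most

$$\sum_S\|S|_W\|_F^2+C\Lambda k\sqrt\beta\ \le\ C_{k,m}\tau^2+C\Lambda k\sqrt\beta.$$

Here we averaged $\Delta(v)^2$ over the unit sphere of $W$ and used the equivalence of norms on symmetric tensors over $W$.

Choose $\tau=\tau(k,\epsilon,\Lambda)$ to make this bound at most $\epsilon\tau_0/(4\Lambda)$. Cells with defect above $\tau_0$ then have $F$-measure at most $\epsilon/4$. The minority labels in the other cells have total $F$-measure at most $\epsilon/4$. Estimating the label masses to total error $\epsilon/2$ completes the proof. ∎

*Proof:* (of Theorem 1.3.) Let $m=400k^2+2$ and $Y=1_K(x)$. For a logconcave distribution with a density, let $Z_v$ be $v\cdot x$ standardized to mean zero and variance one. We claim that there is a $\tau(k,\epsilon)>0$ such that, whenever both labels have probability at least $\epsilon/8$,

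$$\max_{v\ne0,\ i\le m}|\operatorname{Cov}(Y,Z_v^i)|\ge\tau.\tag{4}$$

By projection and an affine map, it suffices to consider isotropic distributions on $\mathbb R^k$. If the claim failed, Lemma 4.3(b,c) would give such a distribution and a convex set for which both labels have positive probability and all these covariances vanish. Powers of linear forms span the polynomials, so the two conditional distributions would have equal moments up to degree $m$. But Lemma 4.8, applied to the positive distribution, gives a polynomial with positive mean on the positive examples and nonpositive mean on the negative ones. This proves (4).

Suppose we have found $v,i$ with $|\operatorname{Cov}(Y,Z_v^i)|\ge\tau/2$. Write $\omega(t)=\operatorname{Cov}(Y,1\{Z_v>t\})$. Then

$$\operatorname{Cov}(Y,Z_v^i)=\int_{\mathbb R} i\,t^{i-1}\omega(t)\,dt.$$

By Lemma 4.3(a), $\omega$ is $1$-Lipschitz and $|\omega(t)|\le e^{1-|t|}$. So by querying a grid whose size depends only on $k$ and $\epsilon$, we find a threshold with $|\omega(t)|\ge\tau'(k,\epsilon)>0$. Splitting at this threshold lowers the expected conditional variance of $Y$ by at least $4\tau'^2$.

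Grow a decision tree for $D=\lceil1/(\epsilon\tau'^2)\rceil$ rounds, in the manner of [KM99], [DKM26]. In each round, split every leaf of mass at least $\epsilon2^{-D}/4$ whose minority label has conditional probability at least $\epsilon/4$. Make these tests accurately enough that each split leaf meets both thresholds to within a factor of two. Leaves are convex, so (4) applies to their conditional distributions.

The variance of $Y$ is at most $1/4$. Hence in some round, the split leaves have total mass at most $\epsilon/16$. At that point, majority labels have error at most $\epsilon/4+\epsilon/4+\epsilon/16$. Later splits cannot increase this, and sufficiently accurate estimated majorities have error at most $\epsilon$.

It remains to find $v$ at a leaf. By Lemma 4.3(a), a leaf of mass $p\ge\epsilon2^{-D}/8$ has variance at least $cp^2$ in every unit direction, and its directional moments of degree at most $2m$ are at most $C_m/p$. So it suffices to estimate the moments of degree at most $m$ of both labels in the leaf, entrywise, to accuracy $n^{-O(m)}/B(k,\epsilon)$. Truncated queries achieve this within the stated cost. These estimates determine every covariance in (4) to within $\tau/8$, and an exhaustive search then finds $v$ without further queries. ∎

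## V. Discussion

Consider the smallest exponent of $n$ that SQ algorithms can achieve for all $\epsilon$, allowing any factor independent of $n$. For inputs bounded by twice the Gaussian density it is $\Theta(k)$, whether or not they are required to be logconcave. For all isotropic logconcave inputs it lies between $\Omega(k)$ and $O(k^2)$, and we have not closed this gap. Reducing the degree in Lemma 4.8 to $O(k)$ would close it.

The factors $B$ come from compactness, and we have not estimated them. Two further questions are whether the algorithm of Theorem 1.3 can be made to run in time polynomial in its cost, and whether exponent $O(k^{1/3})$ suffices for constant error under every isotropic logconcave distribution.

## References

[Bal93] K. Ball, *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom. **10** (1993).

[CGY96] F. R. K. Chung, A. Grigor'yan, and S.-T. Yau, *Upper bounds for eigenvalues of the discrete and continuous Laplace operators*, Adv. Math. **117** (1996).

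[CKK+24] G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan, *Efficient discrepancy testing for learning with distribution shift*, NeurIPS, 2024.

[CS10] M. Cule and R. Samworth, *Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density*, Electron. J. Stat. **4** (2010).

[DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, and M. Ma, *Gaussian partitioning for reliable learning of multi-index models*, arXiv:2611.05264.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis, *Robust learning of multi-index models via iterative subspace approximation*, 2025.

[DKM26] I. Diakonikolas, D. Kane, and M. Ma, *Robust learning of multi-index models under logconcave distributions via weak partial learners*, arXiv:2610.41961.

[DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis, *The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model*, COLT, 2021.

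[DKS17] I. Diakonikolas, D. Kane, and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, J. ACM **64** (2017).

[Gri09] A. Grigor'yan, *Heat kernel and analysis on manifolds*, AMS, 2009.

[HSSV22] D. Hsu, C. Sanford, R. Servedio, and E. Vlatakis-Gkaragkounis, *Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals*, arXiv:2202.05096.

[Kea98] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM **45** (1998).

[KM99] M. Kearns and Y. Mansour, *On the boosting ability of top-down decision tree learning algorithms*, J. Comput. Syst. Sci. **58** (1999).

[KOS08] A. Klivans, R. O'Donnell, and R. Servedio, *Learning geometric concepts via Gaussian surface area*, FOCS, 2008.

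[KSV24] A. Klivans, K. Stavropoulos, and A. Vasilyan, *Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds*, arXiv:2404.02364.

[LV07] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Struct. Algorithms **30** (2007).

[Naz03] F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, Geometric Aspects of Functional Analysis, 2003.

[O'D14] R. O'Donnell, *Analysis of Boolean functions*, Cambridge University Press, 2014.

[Vem10] S. Vempala, *Learning convex concepts from Gaussian distributions with PCA*, FOCS, 2010.

[VX11] S. Vempala and Y. Xiao, *Structure from local optima: learning subspace juntas via higher order PCA*, arXiv:1108.3329.
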